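\documentclass[11pt]{article}
\usepackage{times}
\usepackage{fullpage}
\usepackage{latexsym}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\qed}{\hfill $\Box$}
\newenvironment{proof}{\noindent{\bf Proof.~}}{\qed\medskip}

\newcommand{\opt}{\text{\it opt}}
\newcommand{\entry}{\text{\it entry}}
\newcommand{\exit}{\text{\it exit}}
\newcommand{\step}{\text{\it step}}
\newcommand{\back}{\text{\it back}}
\newcommand{\pos}[2]{\langle #1,#2\rangle}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\title{A Square-Root Threshold for Approximating\\
Column-Major Table Compression with LZ77}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the problem of grouping and ordering the columns of a table so that the groups, compressed separately, have minimum total size. Buchsbaum, Fowler, and Giancarlo [SODA'02] proved the problem MAX-SNP hard when the columns of each group are catenated without delimiters and the cost is the number of LZ77 phrases, with an unbounded window. They asked whether table compression has a constant-factor approximation.

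We determine the optimal approximation exponent in their model. For a table of $N$ entries, sorting the columns gives an $O(\sqrt N)$-approximation. Unless P$\,=\,$NP, no polynomial-time algorithm achieves ratio $N^{1/2-\epsilon}$ for any fixed $\epsilon>0$, even on binary tables with distinct columns. We also answer the question for groups read in row-major order. There, for binary tables of $n$ columns, the LZ77 cost is NP-hard to approximate within $n^{1-\epsilon}$, whereas the run length cost of any table has a 3-approximation.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Table Compression}

How well a table compresses depends on how it is presented to the compressor. Buchsbaum et al.~\cite{b+00} exploit this by dividing the columns into groups and compressing each group on its own. Buchsbaum, Fowler, and Giancarlo \cite{bfg03} also allow the columns to be reordered. They call an ordered group of columns a {\em batch} and a partition of the table into batches a {\em schedule}. A batch can be read in column-major or in row-major order, and the task is to find the cheapest schedule for a fixed compressor.

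Their main complexity result \cite[Theorem 6.7]{bfg03} is that scheduling a set of strings for LZ77 \cite{zl77} is MAX-SNP hard. The strings in their reduction all have length ten, over an unbounded alphabet, so the result applies to column-major tables. For run length encoding (RLE), they show that the column-major problem is in P and that the row-major problem is MAX-SNP hard. Such results exclude only ratios close to one, and their paper ends by asking whether some constant ratio is achievable.

We know of no stronger published hardness result for these scheduling problems, although several neighboring problems have been studied. Ferragina, Nitto, and Venturini \cite{fnv09} approximate the best partition of a text within $1+\epsilon$ for entropy-based costs, with the order fixed in advance. Leighton and Barbosa \cite{lb09} prove NP-hardness for grouping XML containers. Lemire, Kaser, and Gutarra \cite{lkg12} reorder records for RLE by means of tours in the Hamming metric. Polynomial inapproximability has recently been shown for sparse matrix compression \cite{j+26} and for choosing a tokenisation vocabulary \cite{immp26,kwkp26}; those problems optimize shifts and dictionaries, respectively.

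\subsection{Column Boundaries and Phrase Boundaries}

One might expect the order of the columns to matter little to LZ77, since a phrase can be copied from any earlier point. What the order controls is the text that straddles column boundaries. If a very repetitive string is cut into pieces of equal length, the pieces can all be different. In the right order one phrase spans many of them, while in a wrong order nearly every boundary creates something new.

The reduction of Buchsbaum, Fowler, and Giancarlo is arranged so that a phrase ends at the end of every column \cite[Lemma 6.2]{bfg03}. We work in the opposite regime, in which a good schedule has far fewer phrases than columns. Our columns behave like the edges of a directed graph, a cheap schedule must mostly follow walks in that graph, and its cost reflects how many different strings those walks spell.

\subsection{Method and Results}

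Let the table have $m$ rows, $n$ columns, and $N=mn$ entries. Section \ref{sec:frame} states the problems and the known facts we use. As in the earlier work, LZ77 has an unbounded window, and no delimiters are inserted between columns or rows.

In Section \ref{sec:col}, we treat column-major compression with LZ77. We show that sorting the columns achieves ratio $6\min(m,\sqrt N)$ (Theorem \ref{th:sort}). Our main result, Theorem \ref{th:main}, is that for every fixed $0<\epsilon<1/2$ it is NP-hard to achieve ratio
\[
\max(m,n)^{1-\epsilon},
\]
and hence ratio $N^{1/2-\epsilon}$, even for binary tables with distinct columns. The exponents of both $m$ and $N$ in the guarantee for sorting are thus optimal unless P$\,=\,$NP. The hardness extends to the smallest grammar size and to the number of runs in the Burrows-Wheeler transform.

The reduction is from graph coloring. For any constant $d$, we turn a graph with $b$ vertices and chromatic number $\chi$ into a table with $O(b^{d+3})$ rows and columns, whose optimum is $\chi^d$ up to a factor of $O(b^2\log^d b)$. The exponent 2 does not depend on $d$, which is what makes the result tight. Amplifying gaps in the chromatic number by products is a classical technique \cite{lv89}. The difficulty here is to realize a product in a table that is built without knowing a coloring and in which each column must be used exactly once.

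In Section \ref{sec:row}, we turn to row-major order. With LZ77, ratio $n^{1-\epsilon}$ is NP-hard on binary tables. With RLE, a spanning tree algorithm achieves ratio 3. Assuming P$\,\neq\,$NP, the constant-factor question is therefore decided for both compressors and both reading orders. Section \ref{sec:conc} lists what remains open.

\section{Table Compression: The Framework}
\label{sec:frame}

A {\em batch} of a table $T$ is a nonempty, ordered subset of its columns, and a {\em schedule} is a partition of the columns into batches. Different columns may have equal contents. The {\em column-major text} of a batch is the catenation of its columns. The {\em row-major text} is the catenation of the rows of the table that those columns form. Given a cost function on strings, the cost of a schedule is the sum of the costs of the texts of its batches.

\begin{problem}\label{pr:col}
Given $T$, minimize the cost of a schedule when batches are read in column-major order.
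\end{problem}

\begin{problem}\label{pr:row}
Given $T$, minimize the cost of a schedule when batches are read in row-major order.
\end{problem}

These are Problems 5.2 and 5.3 of Buchsbaum, Fowler, and Giancarlo \cite{bfg03}. Their Problem 5.1 takes a set of strings of arbitrary lengths, so it includes Problem \ref{pr:col} for tables with distinct columns. We write $\opt$ for the minimum cost. Our algorithms output schedules, and our lower bounds hold even for estimating $\opt$.

LZ77 parses a string $S$ from left to right. The next {\em phrase} is the shortest nonempty prefix of the unparsed suffix that has no occurrence starting earlier in $S$. If there is no such prefix, the whole suffix is the last phrase. The cost $z(S)$ is the number of phrases. Thus each phrase other than the last is the leftmost occurrence of the string it spells.

A {\em grammar} for $S$ is an acyclic context-free grammar, with one rule per nonterminal, that generates $S$. Its {\em size} is the total length of the right-hand sides. The next two lemmas are standard; see Kempa and Prezza \cite{kp18} for the first, and Rytter \cite{r03} and Charikar et al.~\cite{c+05} for the second.

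\begin{lemma}\label{lem:left}
The leftmost occurrence of any nonempty substring of $S$ contains the last symbol of a phrase. Consequently, $S$ has at most $\ell z(S)$ distinct substrings of length $\ell$.
\end{lemma}
\begin{proof}
An occurrence containing no such symbol lies inside a proper prefix of a phrase, and that prefix also occurs earlier. Each position belongs to at most $\ell$ intervals of length $\ell$.
\end{proof}

\begin{lemma}\label{lem:grammar}
If $S$ has a grammar of size $g$, then $z(S)\leq g$.
\end{lemma}
\begin{proof}
Expand only the leftmost occurrence of each nonterminal in the derivation tree. The leaves divide $S$ into at most $g$ pieces, each of which is a single symbol or occurs earlier. A phrase that starts in a piece reaches the end of that piece, so at most one phrase starts in each.
\end{proof}

Let $\chi(G)$ be the chromatic number of a graph $G$. Both of our reductions start from the following theorem of Zuckerman, which derandomizes a result of Feige and Kilian \cite{fk98}.

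\begin{theorem}[Zuckerman \cite{z07}]\label{th:zuck}
For every $\delta>0$, it is NP-hard to approximate the chromatic number of a $b$-vertex graph within a factor of $b^{1-\delta}$.
\end{theorem}

\section{Column-Major Complexity with LZ77}
\label{sec:col}

\subsection{Scheduling by Sorting}

We denote by SORT the algorithm that outputs one batch, containing all the columns in lexicographic order. The analysis uses only that equal columns are adjacent. It bounds phrases by counting distinct substrings, an idea used by Raskhodnikova et al.~\cite{rrrs13}.

\begin{theorem}\label{th:sort}
For Problem \ref{pr:col} with LZ77, the schedule produced by SORT costs at most $6\min(m,\sqrt N)\cdot\opt$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:left} to the batches of an optimal schedule. For each $\ell\leq m$, at most $\ell\cdot\opt$ distinct strings of length $\ell$ occur inside columns. In particular, the number $n'$ of distinct columns is at most $\min(n,m\cdot\opt)\leq\min(m,n)\cdot\opt$.

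Now parse the text produced by SORT, and set aside the last phrase. Call any other phrase {\em internal} if it lies within one column and {\em crossing} otherwise. Consider a maximal run of equal columns. At most one crossing phrase starts in its first column. A phrase that starts in a later column reaches the end of the run, because the rest of the run also occurs $m$ positions earlier. Hence there are at most $2n'$ crossing phrases.

For $1\leq\ell\leq m$, consider the internal phrases with lengths in $(\floor{\ell/2},\ell]$. Extend each to an interval of length $\ell$ within its column. No such interval can hold two of these phrases. Each interval contains a leftmost occurrence and so is a leftmost occurrence itself. The intervals therefore spell different strings, and there are at most $\ell\cdot\opt$ of them. For an integer $1\leq\lambda\leq m$, summing over $\ell=\lambda,\floor{\lambda/2},\floor{\lambda/4},\ldots,1$ shows that at most $2\lambda\cdot\opt$ internal phrases have length at most $\lambda$.

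If $m\leq n$, take $\lambda=m$. The cost is at most $1+4m\cdot\opt$, and $m\leq\sqrt N$. If $m>n$, take $\lambda=\floor{\sqrt N}$. At most $\sqrt N$ phrases are longer than $\lambda$, so the cost is at most $1+\sqrt N+4\sqrt N\cdot\opt$, and $\sqrt N<m$.
\end{proof}

For any fixed number of rows, then, the problem does have a constant-factor approximation. Stronger hardness requires long columns.

\subsection{From Graphs to Tables}
\label{sec:construct}

Fix an integer $d\geq2$. For the rest of Section \ref{sec:col}, constants hidden by $O(\cdot)$ may depend on $d$. Let $G$ be a graph on $V=\{0,\ldots,b-1\}$, where $b>d$, and let $L=b^{d+2}$.

We first need a string that is very compressible but in which a faulty splice reveals where it was made. We use a base-$b$ version of the classical ruler sequence. For $1\leq i\leq L$, let $w_i$ be the least significant nonzero term in the base-$b$ expansion of $i$. That is, $w_i=ab^e$ if the lowest nonzero digit of $i$ is $a$ and lies in place $e$. We treat each such number as one {\em ruler symbol} and define
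\[
W=w_1\cdots w_L,\qquad W_{\leq y}=w_1\cdots w_y,\qquad W_{>x}=w_{x+1}\cdots w_L .
\]
The splice $W_{\leq y}W_{>x}$ equals $W$ whenever $x=y$. Otherwise, it determines the high digits of $y$.

\begin{lemma}\label{lem:ruler}
Let $x,y,x',y'\in\{0,\ldots,L\}$, with $x\neq y$, and let $b^e$ be the largest power of $b$ dividing $x-y$. If $W_{\leq y}W_{>x}=W_{\leq y'}W_{>x'}$, then $\floor{y/b^e}=\floor{y'/b^e}$.
\end{lemma}
\begin{proof}
Comparing lengths gives $x-y=x'-y'$; call this difference $\Delta$. By symmetry, assume $y\leq y'$. If the conclusion fails, some multiple $i$ of $b^e$ satisfies $y<i\leq y'$. Comparing the $i$'th symbols of the two strings gives $w_{i+\Delta}=w_i$. For any positive multiple $k\leq L$ of $b^e$, the numbers $k$ and $w_k$ have the same digit in place $e$. Thus $i$ and $i+\Delta$ have the same digit in place $e$, which is impossible, because $b$ does not divide $\Delta/b^e$.
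\end{proof}

An {\em index} is an integer $0\leq P<b^d$. We identify it with the tuple $(P_0,\ldots,P_{d-1})\in V^d$ of its base-$b$ digits, $P_0$ being the least significant. A {\em level} is an integer $0\leq\nu\leq db$. We write $\pos{P}{\nu}=b^2P+\nu$. Since $db<b^2$, this number is less than $L$ and determines both $P$ and $\nu$.

For every index $P$, all $\tau,j\in\{0,\ldots,d-1\}$, every $u\in V$, and every $\beta\in\{0,1\}$, we create the following columns. Each has a {\em tail} $x$, a {\em head} $y$, or both.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l|l}
Column & Tail $x$ & Head $y$ & Contents\\ \hline
$\entry(P,\tau)$ & none & $\pos{P}{0}$ &
 $\#^{L+1-y}\;[\mathrm{in},\tau]\;W_{\leq y}$\\
$\step(P,\tau,j,u,\beta)$ & $\pos{P}{jb+u}$ & $x+1$ &
 $W_{>x}\;[\tau,j,u,\beta,\gamma]\;W_{\leq y}$\\
$\back(P,\tau,j)$ & $\pos{P}{(j+1)b}$ & $x-b$ &
 $W_{>x}\;[\tau,j]\;\#^{b+1}\,W_{\leq y}$\\
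$\exit(P,\tau)$ & $\pos{P}{db}$ & none &
 $W_{>x}\;[\mathrm{out},\tau]\;\#^{x+1}$
\end{tabular}
\end{center}
Here $\#$ is a padding symbol, and each bracketed tuple is a single symbol, the {\em tag} of the column. The bit $\gamma$ {\em displayed} by a step column is
\begin{equation}\label{eq:gamma}
\gamma=\begin{cases}
1 & \text{if $u=P_j$,}\\
0 & \text{if $u$ is adjacent to $P_j$ in $G$,}\\
\beta & \text{otherwise.}
\end{cases}
\end{equation}

Every column has length $L+2$. Its tag determines the levels of its head and tail and all its parameters except $P$. The position of the tag within the column is a function of the tag, minus $b^2P$. In particular, the columns are distinct.

The alphabet has $\sigma=O(b)$ symbols. We encode the $i$'th one, $1\leq i\leq\sigma$, by the binary word $11\,0^i\,1\,0^{\sigma+1-i}$. The codewords have equal length, and in any catenation of them, $11$ occurs only at the start of a codeword. Let $T(G)$ be the table of encoded columns. It can be built in polynomial time and has
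\begin{equation}\label{eq:size}
m=(L+2)(\sigma+4)=O(b^{d+3}),\qquad n=b^d(2d^2b+d^2+2d)=O(b^{d+1}).
\end{equation}
We describe texts over the unencoded alphabet, but costs always refer to the encoded texts.

The idea is as follows. A walk from an entry to an exit of index $P$ must climb through every level. Between levels $jb$ and $(j+1)b$ it displays a subset of $V$ that contains $P_j$ and none of its neighbors. Only an independent set of values of $P_j$ can share one display, and a coloring lets a whole color class share one. The walks leave some step columns unused, however, and these may reveal $P_j$ completely. We therefore provide $d$ walks for each index, and we let walk $\tau$ use the back columns to collect all the leftovers of digit $\tau$. Each walk then reveals one digit and only the colors of the other $d-1$.

\subsection{From Colorings to Schedules}

\begin{lemma}\label{lem:upper}
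If $G$ has a proper coloring with $\chi$ colors, then $T(G)$ has a schedule of cost $O(b^2\chi^{d-1})$. The schedule can be taken to be a single batch.
\end{lemma}
\begin{proof}
Let $\phi$ be the coloring. Given $P$ and $j$, set $\beta_u=1$ if $\phi(u)=\phi(P_j)$ and $\beta_u=0$ otherwise. The {\em main pass} $M(P,\tau,j)$ is the sequence of columns $\step(P,\tau,j,u,\beta_u)$ for $u=0,\ldots,b-1$. The {\em spare pass} $M'(P,\tau,j)$ is the same sequence with $1-\beta_u$ in place of $\beta_u$. Since $\phi$ is proper, (\ref{eq:gamma}) gives $\gamma=\beta_u$ throughout a main pass. The tags of $M(P,\tau,j)$ therefore depend on $P$ only through $\phi(P_j)$.

Form the {\em walk} for $(P,\tau)$ by taking
\[
\entry(P,\tau),\ M(P,\tau,0),\ \ldots,\ M(P,\tau,d-1),\ \exit(P,\tau)
\]
and inserting, immediately after $M(P,\tau,\tau)$, the sequence
\[
\back(P,0,\tau),\ M'(P,0,\tau),\ \ldots,\ \back(P,d-1,\tau),\ M'(P,d-1,\tau).
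\]
Batch $\tau$ consists of the walks for $(P,\tau)$ in increasing order of $P$. Every column is used exactly once: $M(P,\tau,j)$ lies in batch $\tau$, while $M'(P,\tau,j)$ and $\back(P,\tau,j)$ lie in batch $j$.

Fix $\tau$, and let $R(P)$ be the text of the walk for $(P,\tau)$ from its first tag through its last. Within a walk, each head equals the next tail. Thus $R(P)$ consists of $O(b)$ tags, with $\#^{b+1}$ after each of the $d$ back tags, and with one full copy of $W$ before every tag but the first. Define $\kappa_\tau(a)=a$, and $\kappa_j(a)=\phi(a)$ for $j\neq\tau$. Then $R(P)$ depends only on the {\em signature}
\[
(\kappa_0(P_0),\ldots,\kappa_{d-1}(P_{d-1})),
\]
which takes at most $b\chi^{d-1}$ values.

The number of padding symbols between $R(P)$ and $R(P+1)$ is
\[
g=(b^2P+db+1)+(L+1-b^2(P+1))=L+2+db-b^2,
\]
independently of $P$. There are $L+1$ of them before $R(0)$ and $g-1$ after $R(b^d-1)$. The text of batch $\tau$ is therefore
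\begin{equation}\label{eq:text}
\#^L\prod_{P=0}^{b^d-1}\left(\#\,R(P)\,\#^{g-1}\right).
\end{equation}

We give a grammar for this text. The strings $U_e=W_{\leq b^e-1}$ satisfy
\[
U_{e+1}=U_e\,w_{b^e}\,U_e\,w_{2b^e}\cdots w_{(b-1)b^e}\,U_e,
\]
and $W=U_{d+2}w_L$, so rules of total size $O(b)$ generate $W$. Repeated doubling generates $\#^L$ and $\#^{g-1}$ with size $O(\log b)$. For each signature $k$, a nonterminal $A_0(k)$ with a rule of length $O(b)$ generates the corresponding factor of the product in (\ref{eq:text}). For $0\leq j<d$ and each suffix $k=(k_{j+1},\ldots,k_{d-1})$ of a signature, add the rule
\[
A_{j+1}(k)\rightarrow A_j(\kappa_j(0),k)\,A_j(\kappa_j(1),k)\cdots A_j(\kappa_j(b-1),k).
\]
By induction, $A_{j+1}(k)$ generates, in order, the factors obtained by varying digits $0,\ldots,j$ while holding the higher digits at any values whose signature entries are $k$. So $A_d$, whose argument is empty, generates the whole product.

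There are $O(b\chi^{d-1})$ rules for the $A_j$'s, each of length $O(b)$. Rules for the binary codewords add $O(b^2)$. One further rule joins the $d$ batches into one, and Lemma \ref{lem:grammar} completes the proof.
\end{proof}

\subsection{From Schedules to Colorings}

An arbitrary schedule need not consist of walks. It can skip levels, and it can move from one index to another. We show that Lemma \ref{lem:ruler} makes either move unprofitable.

Call a product $I_0\times\cdots\times I_{d-1}$ of independent sets of $G$ a {\em box}. A single index forms a box. A {\em segment} is a substring of the text of a batch that starts at an entry tag and ends at the next entry tag, both included. The {\em index} of an occurrence of a segment is the index of the column in which it starts.

\begin{lemma}\label{lem:box}
In any schedule of $T(G)$, the indices of all occurrences of a given segment $Y$ lie in one box.
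\end{lemma}
\begin{proof}
An occurrence of $Y$ meets consecutive columns $c_0,\ldots,c_r$, one for each tag of $Y$. Let their indices be $P^{(0)},\ldots,P^{(r)}$, and write $P=P^{(0)}$. Say that a quantity is {\em determined} if it is the same for all occurrences of $Y$. The tags and the distances between them are determined. All columns have the same length, and the position of a tag in its column is a function of the tag minus $b^2$ times the index. Hence every difference $P^{(i)}-P$ is determined.

Call junction $i$, between $c_i$ and $c_{i+1}$, {\em smooth} if $c_i$ has a head, $c_{i+1}$ has a tail, and the two have the same level. Smoothness depends only on the tags. Junction $r-1$ is not smooth, because $c_r$ is an entry. Let $i$ be the first junction that is not smooth. There are three cases, and which one applies is determined.

\begin{enumerate}
\item
$c_i$ has a head $y$, and $c_{i+1}$ is an entry. Exactly $y$ ruler symbols lie between their tags. So $P^{(i)}=\floor{y/b^2}$ is determined, and so is $P$.

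\item
$c_i$ has a head $y$, and $c_{i+1}$ has a tail $x$ at a different level. The ruler symbols between their tags spell $W_{\leq y}W_{>x}$, and $b^2$ does not divide $x-y$. By Lemma \ref{lem:ruler}, with $e\leq 1$, the number $\floor{y/b^e}$ is determined. Again $P^{(i)}$ and $P$ are determined.

\item
$c_i$ is an exit. Then $c_1,\ldots,c_{i-1}$ lead from level $0$ to level $db$ by moves of $+1$ and $-b$. For each $j$ and $u$, the first move to a level above $jb+u$ is made by a step column with parameters $j$ and $u$. Let $\gamma_{j,u}$ be the bit that this column displays. These bits are determined. So is the largest $s\leq d$ such that $b^s$ divides $P^{(h+1)}-P^{(h)}$ for all $0\leq h<i$.

For $j<s$, define
\[
I_j=\{a\in V:\ \gamma_{j,a}=1,\text{ and }\gamma_{j,u}=0\text{ for every neighbor $u$ of $a$}\}.
\]
This set is determined. It is independent, since adjacent members $a,a'$ would require $\gamma_{j,a'}$ to be both 0 and 1. The indices of $c_0,\ldots,c_i$ all have digit $j$ equal to $P_j$, so (\ref{eq:gamma}) gives $P_j\in I_j$. If $s=d$, we have the required box.

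If $s<d$, take the least $h<i$ for which $b^{s+1}$ does not divide $P^{(h+1)}-P^{(h)}$. Let $y$ be the head of $c_h$ and $x$ the tail of $c_{h+1}$. Junction $h$ is smooth, so $x-y=b^2(P^{(h+1)}-P^{(h)})$. Lemma \ref{lem:ruler}, with $e=s+2$, shows that $\floor{y/b^{s+2}}=\floor{P^{(h)}/b^s}$ is determined. Since $P^{(h)}-P$ is a determined multiple of $b^s$, the number $\floor{P/b^s}$ is determined too. We complete the box with $I_j=\{P_j\}$ for $j\geq s$.
\end{enumerate}
In the first two cases the box is $\{P\}$.
\end{proof}

\begin{lemma}\label{lem:lower}
If $T(G)$ has a schedule of cost $C$, then $\chi(G)\leq 2(3C)^{1/d}\ln b$.
\end{lemma}
\begin{proof}
Consider a batch whose encoded text has $z$ phrases. The encoding of a segment begins with $11$, so each of its occurrences is aligned with the codewords and thus comes from an occurrence of the segment. By Lemma \ref{lem:left}, the leftmost one contains the end of a phrase. Occurrences of segments run between consecutive entry tags, so no position lies in more than two. The batch therefore has at most $2z$ distinct segments, and the schedule has at most $2C$.

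Every index has an entry column. The tag of that column either starts a segment or is the last entry tag of its batch, and there are at most $C$ batches. By Lemma \ref{lem:box}, at most $3C$ boxes cover $V^d$.

We finish with the usual greedy covering argument. Let $\mu=(3C)^{1/d}$. For any nonempty $U\subseteq V$, some box $I_0\times\cdots\times I_{d-1}$ contains at least $(|U|/\mu)^d$ points of $U^d$, so $|I_j\cap U|\geq|U|/\mu$ for some $j$. We can thus repeatedly give a new color to at least a $1/\mu$ fraction of the uncolored vertices. After $t$ rounds, at most $b\exp(-t/\mu)$ vertices remain. Hence $\chi(G)\leq\mu\ln b+1\leq2\mu\ln b$.
\end{proof}

\begin{theorem}\label{th:main}
Fix $0<\epsilon<1/2$. Unless {\rm P$\,=\,$NP}, no polynomial-time algorithm approximates Problem \ref{pr:col} with LZ77 within $\max(m,n)^{1-\epsilon}$, and none approximates it within $N^{1/2-\epsilon}$. This holds for binary tables with distinct columns, whether schedules may have arbitrarily many batches or only one.
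\end{theorem}
\begin{proof}
Let $d=\lceil20/\epsilon\rceil$. Suppose that, for a graph $G$ with $b>d$ vertices, we can compute a number $C$ such that $\opt\leq C\leq\max(m,n)^{1-\epsilon}\opt$ for the table $T(G)$. Set $\hat\chi=2(3C)^{1/d}\ln b$. Lemma \ref{lem:lower} gives $\chi(G)\leq\hat\chi$. By (\ref{eq:size}) and Lemma \ref{lem:upper},
\[
C=O\!\left(b^{(d+3)(1-\epsilon)+2}\chi(G)^{d-1}\right)
 =O\!\left(b^{d(1-\epsilon)+5}\chi(G)^{d}\right).
\]
Therefore $\hat\chi=O(b^{1-\epsilon+5/d}\chi(G)\log b)$, which is at most $b^{1-\epsilon/2}\chi(G)$ for all sufficiently large $b$. Smaller graphs can be colored by exhaustive search, so Theorem \ref{th:zuck} implies P$\,=\,$NP. The second claim follows, because $N^{1/2-\epsilon}\leq\max(m,n)^{1-2\epsilon}\leq\max(m,n)^{1-\epsilon}$.
\end{proof}

In particular, scheduling a set of $n$ binary strings of total length $N$ for LZ77, the problem previously known to be MAX-SNP hard over unbounded alphabets, is NP-hard to approximate within $n^{1-\epsilon}$ and within $N^{1/2-\epsilon}$. A polynomial gap also survives a change of compressor.

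\begin{corollary}
Theorem \ref{th:main} remains true if the cost of a text is the size of its smallest grammar, or the number of runs in its Burrows-Wheeler transform.
\end{corollary}
\begin{proof}
On strings of length at most $N$, each of these measures is within a factor of $(\log N)^{O(1)}$ of $z$, in both directions \cite{kp18,kk20}. The same then holds for the optimum costs. Apply Theorem \ref{th:main} with $\epsilon/2$.
\end{proof}

\section{Row-Major Complexity}
\label{sec:row}

\subsection{Problem \ref{pr:row} with LZ77}

In row-major order, two columns that are simple separately can be complicated together. We use this to keep adjacent vertices of a graph in different batches, and we add a fixed charge for each batch.

Let $G$ have $n\geq 2$ vertices. Let $q=2^t$ be the least power of two that is at least $n^5$, and let $Z=n^2qt$. For $0\leq i<q$, let $\bar\imath$ be the $t$-bit representation of $i$. The binary table $T'(G)$ has one column for each vertex. It begins with a {\em header}, in which every column contains $\prod_{i=1}^{Z}10^i1$. For each edge $\{u,v\}$, with its ends in an arbitrary order, there follows a {\em band} of $q^2t$ rows. In this band, columns $u$ and $v$ contain
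\[
\prod_{i=0}^{q-1}(\bar\imath)^q
\qquad\text{and}\qquad
\Bigl(\prod_{i=0}^{q-1}\bar\imath\Bigr)^q,
\]
respectively, and all other columns are zero. The table has size polynomial in $n$.

\begin{lemma}\label{lem:batch}
For sufficiently large $n$, every batch of $T'(G)$ costs at least $Z/2$. A batch that contains both ends of an edge costs at least $nZ$, and any other batch costs $O(Z)$.
\end{lemma}
\begin{proof}
Let the batch have $k$ columns. Its header text contains $10^{ik}1$ for $1\leq i\leq Z$. The leftmost occurrences of these strings enclose different maximal runs of zeros, so no position lies in more than two of them. Lemma \ref{lem:left} gives the first claim.

Suppose the batch contains both ends of an edge. Divide the band of that edge into groups of $t$ rows. The two columns show a different pair of $t$-bit words in each group, so the text has $q^2$ distinct substrings of length $tk$. By Lemma \ref{lem:left}, the cost is at least $q^2/(tn)$. This is at least $nZ$, because $q\geq n^4t^2$ for large $n$.

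Otherwise, every row of the batch is $0^k$, $1^k$, or a word with a single 1. Rules of total size $O(n^2)$ generate these rows. The header takes further size $O(Z)$, since each run of zero rows extends the previous run by one row. In each band, at most one column of the batch is nonzero. The $q$ groups of rows that correspond to the words $\bar\imath$ take size $qt$, and each $q$'th power takes $t$ doublings, so a band takes size $O(qt)$. There are fewer than $n^2$ bands, and Lemma \ref{lem:grammar} gives the last claim.
\end{proof}

\begin{theorem}
Fix $0<\epsilon<1$. Unless {\rm P$\,=\,$NP}, no polynomial-time algorithm approximates Problem \ref{pr:row} with LZ77 within $n^{1-\epsilon}$, even for binary tables.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:batch}. Taking color classes as batches gives $\opt=O(\chi(G)Z)$. Conversely, a schedule either has a batch containing an edge or has at least $\chi(G)$ batches, so $\opt\geq\chi(G)Z/2$. An $n^{1-\epsilon}$-approximation of $\opt$ thus approximates $\chi(G)$ within $O(n^{1-\epsilon})$, and Theorem \ref{th:zuck} applies.
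\end{proof}

\subsection{Problem \ref{pr:row} with Run Length Encoding}

The RLE cost of a string is its number of maximal runs of equal symbols. The link between this cost and tours in the Hamming metric is well known \cite{lkg12}, as is the approximation of tours by doubling a spanning tree \cite{rsl77}. We need in addition to choose the batches and to account for the transition from each row to the next.

Let $D(c,c')$ be the Hamming distance between columns $c$ and $c'$, and let $\rho(c)$ be the number of runs in $c$.

\begin{lemma}\label{lem:rle}
Let a batch $(c_1,\ldots,c_k)$ have row-major RLE cost $C$, and let $p=\sum_{i<k}D(c_i,c_{i+1})$. Then
\[
\max(p,\rho(c_1))\leq C\leq\rho(c_1)+p+D(c_k,c_1).
\]
\end{lemma}
\begin{proof}
We have $C=1+p+\omega$, where $\omega$ counts the rows $i<m$ with $c_k[i]\neq c_1[i+1]$. Likewise, $\rho(c_1)-1$ counts the rows $i<m$ with $c_1[i]\neq c_1[i+1]$. Hence $|1+\omega-\rho(c_1)|\leq D(c_k,c_1)\leq p$, and both bounds follow.
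\end{proof}

We denote by TREE the following algorithm. Form the complete graph on the columns, with weights $D$. Add a root, joined to each column $c$ by an edge of weight $\rho(c)/2$, and compute a minimum spanning tree. For each child of the root, output the columns of its subtree, in preorder, as a batch.

\begin{theorem}
TREE is a polynomial-time 3-approximation algorithm for Problem \ref{pr:row} with run length encoding.
\end{theorem}
\begin{proof}
View each batch of an optimal schedule as a path, and join its first column to the root. By the lower bound in Lemma \ref{lem:rle}, this spanning tree weighs at most $\frac32\opt$. For a batch output by TREE, the triangle inequality bounds $p+D(c_k,c_1)$ by twice the weight of its subtree, and $\rho(c_1)$ is twice the weight of its edge to the root. By the upper bound in Lemma \ref{lem:rle}, the schedule costs at most twice the weight of a minimum spanning tree.
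\end{proof}

\section{Conclusion}
\label{sec:conc}

Unless P$\,=\,$NP, the best polynomial-time approximation exponent for column-major table compression with LZ77 is exactly $1/2$ in the size of the table, and sorting attains it. In row-major order, LZ77 again admits no constant ratio under the same assumption, while RLE does.

Two exponents remain undetermined. Our lower bound applies to strings of unequal lengths, but the analysis of SORT does not. For row-major LZ77, we have no algorithm that matches the lower bound. Our hard instances also use very long columns and very distant copies, so they say nothing about a compressor with a small, fixed window, such as gzip. It would be interesting to know how the approximability depends on the window size.

\end{document}
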